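# On the Stationary Distribution of Shampoo-Based Langevin Sampling for Wide Gaussian Weight Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Langevin samplers for Bayesian neural networks are often run without the drift term that corrects for their state-dependent metric. In one dimension this is known to bias the samples. The Shampoo metric, however, is built from entire rows and columns of a weight matrix. Does its bias average out on a wide layer? We show that it does not, and we compute what is sampled instead. We consider a standard Gaussian target on $m\times n$ matrices, $m\le n$, with full-batch gradients and a fixed stability constant $\lambda>0$, and we let the step size vanish before the width grows. On square layers, an explicit law replaces the quarter-circle law of the singular values, and the variance of every weight tends to $3\pi/5$ instead of $1$. A transition occurs when $n-m$ is of order $m^{3/4}$. Beyond it, the samples are asymptotically semi-orthogonal matrices scaled by $((n-m)^2/\lambda)^{1/3}$, and the variance diverges. The proof rests on a Lyapunov function for a non-reversible analogue of Dyson Brownian motion.

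## 1 Introduction

Langevin methods are a standard way to sample the weights of a Bayesian neural network (Welling and Teh, 2011). To cope with badly scaled gradients, they are often combined with the preconditioner of an adaptive optimizer. Li et al. (2016) did this with RMSprop. Yu et al. (2023) did it with Shampoo (Gupta et al., 2018), which preconditions each weight matrix from both sides. Both methods omit an expensive correction to the drift.

Rensmeyer and Niggemann (2024) showed that the omission causes a bias that survives at vanishing step size. For a single weight with a standard normal target, the Shampoo sampler has a stationary density proportional to $|\theta|e^{-\theta^2/2}$. The variance is doubled and the density has a hole at the mode.

With a single weight, though, Shampoo reduces to RMSprop and its matrix structure plays no role. On a wide layer, each entry of its preconditioner is a sum over many weights, and no individual weight has much influence on it. One could therefore hope that the bias is a low-dimensional effect. Our first question is:

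*What becomes of the density $|\theta|e^{-\theta^2/2}$ when $\theta$ is a large square matrix?*

Many layers are not square, so we also ask:

*How does the sampled distribution depend on the shape of the layer?*

We answer both questions at the level of the singular value distribution, for an isotropic Gaussian target, full-batch gradients and vanishing step size. To our knowledge, this is the first exact wide-layer limit for the stationary distribution of an uncorrected sampler with a Kronecker-factored metric.

## 2 Background: Langevin Sampling in the Shampoo Metric

Throughout, $W\in\mathbb R^{m\times n}$ with $m\le n$. Its singular values are $\sigma_1\le\dots\le\sigma_m$ and its Frobenius norm is $\|W\|$.

### 2.1 Known Stationary Densities

For a target density $p$ and a positive definite metric $G$, Riemannian Langevin dynamics is

$$d\boldsymbol\theta_t=\tfrac12G\nabla\log p\,dt+\tfrac12\boldsymbol\Gamma\,dt+G^{1/2}d\mathbf B_t,\qquad \boldsymbol\Gamma_i=\sum_j\partial_jG_{ij}.$$

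It preserves $p$ (Xifara et al., 2014; Ma et al., 2015). Without $\boldsymbol\Gamma$, the stationary density is proportional to $p/G$ in one dimension (Rensmeyer and Niggemann, 2024). The same holds in any dimension when $G$ is scalar (Leroy et al., 2024), because the process is then a time change of ordinary Langevin dynamics. The Shampoo metric on a matrix is not of this kind.

### 2.2 The Algorithm and Its Small-Step Limit

We take the target $p(W)\propto e^{-\|W\|^2/2}$, so that $\nabla\log p=-W$. Fix a decay rate $\alpha\in[0,1)$ and a stability constant $\lambda>0$. The full-batch sampler of Yu et al. (2023), with $\lambda^2$ added before taking matrix roots, is

$$
\begin{aligned}
L_k&=\alpha L_{k-1}+(1-\alpha)W_kW_k^T,\qquad R_k=\alpha R_{k-1}+(1-\alpha)W_k^TW_k,\\
G_k[H]&=(\lambda^2\mathbb I+L_k)^{-1/4}\,H\,(\lambda^2\mathbb I+R_k)^{-1/4},\\
W_{k+1}&=W_k-\tfrac\epsilon2G_k[W_k]+\sqrt\epsilon\,G_k^{1/2}[\xi_k].
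\end{aligned}\tag{1}
$$

Here the $\xi_k$ are independent standard Gaussian matrices, and $L_k,R_k$ are positive semidefinite. Any other isotropic Gaussian target reduces to this one by translating and rescaling.

Let $G(W)$ be the metric with $L=WW^T$ and $R=W^TW$, and consider

$$dW_t=-\tfrac12G(W_t)[W_t]\,dt+G(W_t)^{1/2}[d\mathbf B_t].\tag{2}$$

For small $\lambda$, $G(W)[W]$ is close to the polar factor of $W$ (Bernstein and Newhouse, 2024).

**Proposition 1.** *The diffusion (2) has a unique stationary distribution $\Pi=\Pi_{m,n,\lambda}$. For $0<\epsilon\le\lambda$, the chain (1) has at least one stationary distribution. For any choice of these, the law of $W_k$ converges weakly to $\Pi$ as $\epsilon\to0$.*

The proof is in Appendix A.1. Unless stated otherwise, $\mathbb E$ denotes expectation under $\Pi$. By uniqueness, $\Pi$ is invariant under left and right multiplication by orthogonal matrices. It is therefore determined by the law of the singular values, and every weight has mean zero and variance $\mathbb E\|W\|^2/(mn)$.

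## 3 Convergence Analysis on Wide Layers

### 3.1 The Dynamics of the Singular Values

Two parameters govern the problem:

$$\ell=\frac{\lambda}{\sqrt m},\qquad q=\frac{n-m}{m^{3/4}\sqrt\lambda}.\tag{3}$$

Put $x_i=\sigma_i/\sqrt m$ and $w_i=(x_i^2+\ell^2)^{-1/4}$. We use both the empirical measure and a weighted version of it:

$$\hat\rho=\frac1m\sum_i\delta_{x_i},\qquad \hat\mu=\frac1m\sum_iw_i\delta_{x_i}.$$

Let $\mathcal L$ be $\sqrt m$ times the generator of (2). For $F=\frac1m\sum_i\Psi_i(x_i)$, write $\phi_i=x_i\Psi_i'(x_i)$. Wherever the singular values are distinct and positive (Appendix A.2),

$$\mathcal LF=\frac1{m^2}\sum_{i>j}w_iw_j\frac{\phi_i-\phi_j}{x_i^2-x_j^2}+\frac1{2m}\sum_i\phi_i\Big(\frac{qw_i}{x_i^2}-w_i^2\Big)+\frac1{2m^2}\sum_iw_i^2\Psi_i''(x_i).\tag{4}$$

The singular values repel each other, as in the models of Dyson (1962) and Bru (1991). Here, however, each carries a charge $w_i$ that changes as it moves. For $m\ge2$ the drift divided by the diffusivity is not a gradient, so the process is not reversible and the one-dimensional formula has no direct analogue.

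### 3.2 The Limiting Law

Suppose that $(\ell,q)\to(\ell_*,q_*)$. Formally dropping the last sum in (4) suggests that a limit $\mu$ of $\hat\mu$ satisfies

$$2\,\mathrm{p.v.}\!\int\frac{\mu(db)}{a^2-b^2}=V(a):=(a^2+\ell_*^2)^{-1/4}-\frac{q_*}{a^2}\qquad\text{for }\mu\text{-a.e. }a.\tag{5}$$

This is the Euler–Lagrange equation of the energy

$$\iint\log\frac1{|a^2-b^2|}\,\mu(da)\mu(db)+\int\Big(\tfrac43(a^2+\ell_*^2)^{3/4}-2q_*\log a\Big)\mu(da).\tag{6}$$

Let $\mu_M$ minimize (6) among positive measures of mass $M$ on $[0,\infty)$. There is exactly one $M$ for which

$$\rho_{\ell_*,q_*}(da):=(a^2+\ell_*^2)^{1/4}\mu_M(da)$$

is a probability measure (Appendix A.3). Our main result is that the formal calculation gives the right answer.

**Theorem 2.** *Let $m\to\infty$, with $n\ge m$ and $\lambda>0$ depending on $m$ in such a way that $(\ell,q)\to(\ell_*,q_*)\in[0,\infty)^2$. Then, in the quadratic Wasserstein distance,*

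$$\mathbb E\,\mathcal W_2(\hat\rho,\rho_{\ell_*,q_*})^2\to0.$$

For square layers the limit has a closed form.

**Corollary 3.** *Let $n=m\to\infty$ and $0<\lambda=o(\sqrt m)$. Then $\hat\rho$ converges, in the sense of Theorem 2, to the law with density*

$$\rho_{0,0}(x)=\frac{\sqrt x}{\pi c_0}\int_x^{\sqrt{2\pi}}\sqrt{\frac{t}{t^2-x^2}}\,dt,\qquad 0<x<\sqrt{2\pi},\tag{7}$$

*where $c_0=\int_0^1\sqrt{u/(1-u^2)}\,du$. Under this law, $x^2$ is distributed as $2\pi UZ$, with $U$ uniform on $[0,1]$ and $Z\sim\mathrm{Beta}(\frac34,\frac12)$ independent. The variance of every weight tends to $3\pi/5$.*

No lower bound on $\lambda$ is required, so the result holds however small the stability constant is.

### 3.3 Rectangular Layers

If $n>m$, the matrix $W^TW$ has a kernel, and the metric is large in those directions. In (4) the kernel acts as a charge $q$ at the origin. When $q$ is large, this charge dominates the mutual repulsion.

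**Theorem 4.** *There is an absolute constant $C$ such that, for all $m<n$ and $\lambda>0$ with $\ell\le1$ and $q\ge1$,*

$$\mathbb E\,\frac1m\sum_{i=1}^m\Big(\frac{\sigma_i}{\bar\sigma}-1\Big)^2\le\frac Cq,\qquad \bar\sigma=\Big(\frac{(n-m)^2}{\lambda}\Big)^{1/3}.$$

Equivalently, $\mathbb E\|W/\bar\sigma-O\|^2\le Cm/q$, where the polar factor $O$ of $W$ is uniformly distributed on $\{O:OO^T=\mathbb I\}$. For fixed $\lambda$ and $m\to\infty$, Theorems 2 and 4 together cover every limit of $q$ in $[0,\infty]$.

### 3.4 Why the Singular Values Find the Equilibrium

Solving (5) only identifies a fixed point of the limiting dynamics. A stationary distribution could instead concentrate on a periodic orbit, and there is no Gibbs formula to rule this out. In addition, a vanishing fraction of very small singular values could carry a macroscopic charge.

To see the idea of the proof, take $\ell=q=0$. Match each singular value $x$ with the corresponding quantile $a$ of $\rho_{0,0}$, and assign it the cost $z-1-\log z$, where $z=(x/a)^{3/2}$. For two matched pairs with $x>y$ and $a>b$, put $h=(a/x)^{3/2}$ and $k=(b/y)^{3/2}$. Then

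$$\sqrt{\frac{ab}{xy}}\;\frac{h^{-1}-k^{-1}}{x^2-y^2}\le\frac{(1-h)-(1-k)}{a^2-b^2}.\tag{8}$$

The left side is the pair interaction in (4). On the right side the singular kernel involves only the reference points, so it can be integrated using (5). What remains is negative unless $x=a$.

Near the origin, this cost gives equal weight to every dyadic scale, so the error from cutting it off does not vanish. We therefore prove a weighted form of (8) in Appendix A.5 and combine it with a bound on the charge near zero from Appendix A.4. The proof of Theorem 2 is completed in Appendix A.6.

## 4 Evaluation of the Bias

The statements in this section are consequences of Section 3 and do not rely on simulations.

### 4.1 Dependence on the Shape

For fixed $\lambda$ and $m\to\infty$, the results are as follows. The target variance is always $1$.

| Shape | Singular values | Variance of a weight |
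|---|---|---|
| $n-m\ll m^{3/4}$ | $\sigma_i/\sqrt m$ follow (7) | $\to3\pi/5\approx1.885$ |
| $n-m\sim q_*\sqrt\lambda\,m^{3/4}$ | $\sigma_i/\sqrt m$ follow $\rho_{0,q_*}$, with a gap at zero | $\to\int x^2d\rho_{0,q_*}$ |
| $n-m\gg m^{3/4}$ | $\sigma_i/\bar\sigma$ concentrate at $1$ | $\sim(n-m)^{4/3}\lambda^{-2/3}/n\to\infty$ |

At a fixed aspect ratio other than one, the variance grows like $m^{1/3}$. Theorem 4 also applies to a fixed rectangular layer as $\lambda\to0$, and shows that $\Pi$ then escapes to infinity. Removing the stability constant is harmless for a single weight, but on a rectangular layer this limit does not exist.

### 4.2 Dependence on the Hyperparameters

Under the target, a square layer follows the quarter-circle density $\pi^{-1}\sqrt{4-x^2}$ (Marchenko and Pastur, 1967), which is largest at zero. The density (7) vanishes there like $\sqrt x$. The hole found by Rensmeyer and Niggemann thus reappears in the spectrum.

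The two laws remain different after both are normalized to unit second moment. Hence, in the setting of Corollary 3, the total variation distance between $\Pi$ and every centered isotropic Gaussian tends to one, uniformly over the variance of that Gaussian. Running (2) at another fixed temperature only rescales $W$ and $\lambda$, so tempering cannot remove the bias.

Raising $\lambda$ to the order $\sqrt m$ does not remove it either. In Theorem 2 we have $n/m\to1+c$ with $c=q_*\sqrt{\ell_*}$. The limiting law $\rho_{\rm MP}$ under the target satisfies $2\,\mathrm{p.v.}\int(a^2-b^2)^{-1}\rho_{\rm MP}(db)=1-c/a^2$. Put $w(a)=(a^2+\ell_*^2)^{-1/4}$. If $\rho_{\ell_*,q_*}=\rho_{\rm MP}$, subtracting $w(a)$ times this equation from (5) would give

$$2\int\frac{w(b)-w(a)}{a^2-b^2}\,\rho_{\rm MP}(db)=\frac{c\,w(a)-q_*}{a^2}\le0.$$

The left side is positive. So none of the limits in Theorem 2 is the correct one.

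### 4.3 Dependence on the Depth

Consider the network $\boldsymbol y_l=\sqrt{2/m}\,\mathrm{ReLU}(W_l\boldsymbol y_{l-1})$ with $D$ square layers, and let the target be its standard Gaussian prior. Under this prior, the expected value of $|\boldsymbol y_D|^2$ is $|\boldsymbol y_0|^2$.

Shampoo treats the layers separately, so in stationarity they are independent with law $\Pi$. Let $v_m$ be the variance of a weight. Orthogonal invariance gives $\mathbb E|\mathrm{ReLU}(W\boldsymbol y)|^2=\frac12mv_m|\boldsymbol y|^2$. Under the assumptions of Corollary 3,

$$\mathbb E|\boldsymbol y_D|^2=v_m^D\,|\boldsymbol y_0|^2\longrightarrow(3\pi/5)^D\,|\boldsymbol y_0|^2.$$

For ten layers the factor is about $566$.

## 5 Discussion and Outlook

For an isotropic Gaussian target, width does not cure the bias of the uncorrected Shampoo sampler. On a square layer, the one-dimensional density is replaced by the spectral law (7), and the variance inflation only changes from $2$ to $3\pi/5$. The dependence on shape is much stronger. Once the two dimensions differ by much more than $m^{3/4}$, the scale of the samples diverges and depends on the stability constant.

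Several related lines of work concern matrix diffusions. Małecki and Pérez (2019) derive limiting evolution equations for the spectra of matrix flows with state-dependent noise, and our equation (5) is a stationary equation of the same type. Their convergence is on bounded time intervals, which does not identify the limit of stationary distributions. For additive noise and convex potentials, long-time behavior is treated by Guionnet and Shlyakhtenko (2009) and by Li, Li and Xie (2014). Comparing spectra through their quantiles is standard in that setting, and $z-1-\log z$ is Volterra's function from population dynamics. Our additions are the exponent that makes (8) hold for moving charges and the analysis at the origin.

Stationary laws of free stochastic differential equations are also studied by Das (2025) and by Wei and Yin (2026). We know of no result in that literature that gives the limit of $\Pi$, whose noise coefficient becomes singular as $\ell\to0$. On the algorithmic side, Makras and Sabanis (2026) take a different route and place a spectral preconditioner in the momentum-to-position map of kinetic Langevin dynamics.

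Our results have three main limitations:

1. The target is an isotropic Gaussian. This is the matrix version of the test case of Rensmeyer and Niggemann, but it is not a general posterior.
2. The step size vanishes first and the gradients are exact. A finite step size or gradient noise fills in the kernel of $R_k$, so we expect the effect in Theorem 4 to be weaker in practical runs.
3. Theorem 2 gives no rate and says nothing about the limit of the largest singular value.

The most useful extension would be a wide-layer limit at fixed memory time $\epsilon/(1-\alpha)$.

## Appendix A: Derivations

We write $\langle f\rangle=\frac1m\sum_if_i$ and $f^-=\max(-f,0)$, and $\|\cdot\|_2$ for the norm of $L^2(\Pi)$.

### A.1 Derivation of the Small-Step Limit

The coefficients of (2) are smooth and locally uniformly elliptic. Its generator maps $\|W\|^2$ to

$$\operatorname{tr}G-\sum_i\frac{\sigma_i^2}{\sqrt{\sigma_i^2+\lambda^2}}\le\frac{mn}\lambda+m\lambda-\|W\|.$$

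By the Lyapunov criterion (Khasminskii, 2012, Chapters 3 and 4), the process does not explode and has a unique stationary distribution, which has a density.

For the chain, use the state $(W_k,L_{k-1},R_{k-1})$ and put $Z_k=(\lambda^2+\operatorname{tr}L_k+\operatorname{tr}R_k)^{1/2}$. Then $Z_k^{-1}\preceq G_k\preceq\lambda^{-1}$. For $\epsilon\le\lambda$, the conditional expectation of $\|W_{k+1}\|^2$ is therefore at most

$$\|W_k\|^2-\frac\epsilon2\frac{\|W_k\|^2}{Z_k}+\frac{\epsilon mn}\lambda.$$

Also $Z_k\le\lambda+\sqrt\alpha Z_{k-1}+2\|W_k\|$. With $c=(1-\sqrt\alpha)/2$, this gives

$$\frac{\|W_k\|^2}{Z_k}\ge2c\|W_k\|-c^2Z_k\ge c\sqrt\alpha\,(Z_k-Z_{k-1})+c^2Z_k-c\lambda.$$

Summing over $k$ shows that the time averages of the expectation of $Z_k$ have upper limit at most $C=(2mn/\lambda+c\lambda)/c^2$, from every starting point. The chain is Feller, and $Z_{k-1}$ and $Z_k$ bound its state. The Krylov–Bogolyubov theorem gives a stationary distribution. Applying the same bound to $\min(Z_k,K)$ and letting $K\to\infty$ shows that $Z_k$ has mean at most $C$ under every stationary distribution. These distributions are thus tight, uniformly in $\epsilon$.

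In stationarity, $W_k-W_{k-1}\to0$ in probability as $\epsilon\to0$. The matrix $D_k=L_k-W_kW_k^T$ satisfies

$$D_k=\alpha D_{k-1}+\alpha(W_{k-1}W_{k-1}^T-W_kW_k^T).$$

Any limiting law of $D_k$ is therefore invariant under multiplication by $\alpha$, so $D_k\to0$ in probability. The same holds for $R_k-W_k^TW_k$, and hence $G_k-G(W_k)\to0$ in probability.

Let $f\in C_c^\infty$. The conditional expectation of $(f(W_{k+1})-f(W_k))/\epsilon$ equals

$$\tfrac12\operatorname{tr}(G_k\nabla^2f(W_k))-\tfrac12\nabla f(W_k)\cdot G_k[W_k]+O(\sqrt\epsilon),$$

uniformly in the state. On a large ball this is Taylor's formula. Outside the ball it follows from $\|W_k-\frac\epsilon2G_k[W_k]\|\ge\|W_k\|/2$ and Gaussian tails.

Every limiting law of $W_k$ therefore integrates the generator of (2), applied to $f$, to zero. By Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17), a probability measure with this property for all $f\in C_c^\infty$ is stationary. So the limit is $\Pi$, which proves Proposition 1. ∎

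### A.2 Derivation of the Generator and a Stationarity Inequality

By orthogonal invariance, it suffices to compute at a diagonal $W$. Put $u_j=(\sigma_j^2+\lambda^2)^{-1/4}$ for $j\le m$, and $u_j=\lambda^{-1/2}$ for $m<j\le n$. The increments $dW_{ij}$ are uncorrelated with variances $u_iu_j\,dt$, and $W_{ii}$ has drift $-\frac12u_i^2\sigma_i$.

Apply second-order perturbation theory to the eigenvalues $s_i=\sigma_i^2$ of $WW^T$. They have quadratic variations $4s_iu_i^2\,dt$, no covariations, and drifts

$$-u_i^2s_i+u_i\sum_{j\le n}u_j+\sum_{j\le m,\,j\ne i}u_iu_j\frac{s_i+s_j}{s_i-s_j}=-u_i^2s_i+u_i^2+\frac{(n-m)u_i}{\sqrt\lambda}+\sum_{j\le m,\,j\ne i}\frac{2s_iu_iu_j}{s_i-s_j}.$$

Using $\partial_s+2s\partial_s^2=\frac12\partial_\sigma^2$ and $u_i=m^{-1/4}w_i$ gives (4).

Let $\Sigma$ be the set of matrices with a repeated singular value.

**Lemma 5.** *Suppose that, on the complement of $\Sigma$, $F$ is $C^2$ and bounded below, and $\mathcal LF$ is bounded above. Then $\mathcal LF\in L^1(\Pi)$ and $\mathbb E\,\mathcal LF\ge0$.*

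*Proof.* Singular value decompositions with a repeated value have at most $mn-1$ parameters. Rotating the two corresponding pairs of singular vectors leaves the matrix unchanged. The semialgebraic set $\Sigma$ is therefore a finite union of submanifolds of codimension at least two. A nondegenerate diffusion with smooth coefficients, started outside such a submanifold, almost surely never hits it (Friedman, 1974).

Assume $F\ge0$. The function $F_N=N(1-e^{-F/N})$ is bounded and satisfies $\mathcal LF_N\le e^{-F/N}\mathcal LF$. Start the process from $\Pi$ and apply Itô's formula on $[0,1]$, stopping on exit from compact sets that exhaust the complement of $\Sigma$. Bounded convergence, stationarity and Fatou's lemma give $\mathbb E[e^{-F/N}\mathcal LF]\ge0$. Fatou's lemma as $N\to\infty$ completes the proof. ∎

### A.3 Derivation of the Equilibrium Measures and the Square Law

In the variable $s=a^2$, (6) is a logarithmic energy with an external field. We use three standard results.

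- For each mass $M$ there is a unique minimizer. Its support is compact and lies where the field is finite. It is characterized by the total potential being constant on the support and no smaller elsewhere, up to sets of capacity zero (Saff and Totik, 1997, Theorems I.1.3 and I.3.3).
- The minimizers increase with the mass: $\mu_M\le\mu_{M'}$ for $M\le M'$ (Buyarov and Rakhmanov, 1999).
- If the field is real analytic on a neighborhood of an interval whose interior contains the support, then the support is a finite union of intervals and the density is bounded (Deift et al., 1998).

For $q_*>0$, it follows that the support of $\mu_M$ avoids zero, that the density is bounded, and that (5) holds.

For $q_*=0$ we construct $\mu_M$ directly, by the classical superposition of arcsine laws. Set

$$\omega(t)=\frac2\pi\frac d{dt}\int_0^1\frac{(tu)^2V(tu)}{\sqrt{1-u^2}}\,du.$$

Since $0<(y^2V(y))'\le2\sqrt y$, we have $0<\omega(t)\le C\sqrt t$. Abel inversion gives $\int_0^a\omega(t)(a^2-t^2)^{-1/2}dt=aV(a)$. For $a_+>0$, define the bounded density

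$$\frac{d\mu}{da}=\frac1\pi\int_a^{a_+}\frac{\omega(t)\,dt}{\sqrt{t^2-a^2}},\qquad0<a<a_+.\tag{9}$$

The arcsine law on $[-t,t]$ integrates $\log|a-\cdot|$ to a function with derivative $\mathbf 1_{a>t}(a^2-t^2)^{-1/2}$ for $a>0$. Hence

$$\frac d{da}\int\log|a^2-b^2|\,\mu(db)=\int_0^{\min(a,a_+)}\frac{\omega(t)\,dt}{\sqrt{a^2-t^2}}.$$

This equals $aV(a)$ for $a\le a_+$ and is smaller for $a>a_+$. So (9) is a minimizer and satisfies (5). Varying $a_+$ produces every mass.

In both cases, (5) has the weak form

$$\iint_{a>b}\frac{\psi(a)-\psi(b)}{a^2-b^2}\,\mu(da)\mu(db)=\frac12\int\psi V\,d\mu\tag{10}$$

for piecewise Lipschitz $\psi$ vanishing near zero. The left side converges absolutely. To obtain the identity, restrict it to $|a-b|>\varepsilon$ and use the $L^2$ convergence of truncated Hilbert transforms.

**Normalization.** For $\delta\ge\ell_*$, the integral $\int(a^2+\delta^2)^{1/4}d\mu_M$ is jointly continuous in $(M,\delta)$ and strictly increasing in $M$, starting from zero. It tends to infinity with $M$. This is clear if $\delta>0$, and follows from (9) if $q_*=0$. In the remaining case, take $\psi(a)=a$ on the support in (10). This gives $\int\sqrt a\,d\mu_M\ge\frac12\mu_M([0,1])^2$, and the same integral is also at least $\mu_M((1,\infty))$.

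There is therefore a unique member $\mu^\delta$ of the family with

$$\int(a^2+\delta^2)^{1/4}d\mu^\delta=1.$$

Moreover $\mu^\delta\le\mu^{\ell_*}$, and $\mu^\delta\to\mu^{\ell_*}$ in total variation as $\delta\downarrow\ell_*$.

**Corollary 3 from Theorem 2.** If $\ell_*=q_*=0$, then $\omega(t)=\sqrt t/c_0$, and (9) is a rescaled Ullman density with parameter $3/2$ (Saff and Totik, 1997, Section IV.5). Multiply it by $\sqrt a$ and substitute $a=tu$. The pair $(t,u)$ then has density

$$\frac t\pi\cdot\frac1{c_0}\sqrt{\frac u{1-u^2}}\qquad\text{on }(0,a_+)\times(0,1).$$

The total mass is $a_+^2/(2\pi)$, so $a_+=\sqrt{2\pi}$. Thus $t^2$ is uniform on $[0,2\pi]$, and $u^2$ is independent with law $\mathrm{Beta}(\frac34,\frac12)$. The second moment of $tu$ is $\pi\cdot\frac35$. The variance of a weight is $\mathbb E\langle x^2\rangle$, which converges to this value by Theorem 2. ∎

### A.4 Derivation of the A Priori Bounds and the Rectangular Law

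Put $r_i=(x_i^2+\ell^2)^{1/2}=w_i^{-2}$ and $t_0=m^{-2/3}$.

**Lemma 6.** *For all $m\le n$, all $\lambda>0$, and every nonincreasing $g\ge0$,*

$$\Big\|\int g\,d\hat\mu\Big\|_2\le12\Big(t_0g(0)+\int_{t_0}^\infty g(x)\,dx\Big).\tag{11}$$

*In particular, $\|\langle w\rangle\|_2\le13$ and $\|w_1/m\|_2\le13m^{-2/3}$. Furthermore,*

$$\mathbb E\langle w(r^{3/2}-q)^2\rangle\le\ell^2\,\mathbb E\langle r^{1/2}\rangle+52\,(\mathbb E\langle r^2\rangle)^{1/2}<\infty.\tag{12}$$

*Proof.* First take $\phi_i=x_i^2(r_i^{3/2}-q)$ in (4). The corresponding $F$ is smooth and bounded below. We have $d\phi/d(x^2)\le\frac74r^{3/2}$ and $\Psi''\le\frac52r^{3/2}$, so the first and third sums total at most $\frac74\langle w\rangle\langle r\rangle$. In the second sum, use $x^2w=r^{3/2}-\ell^2w$. This yields

$$2\mathcal LF\le-\langle w(r^{3/2}-q)^2\rangle+\ell^2\langle r^{1/2}\rangle+4\langle w\rangle\langle r\rangle.\tag{13}$$

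Since $w\le\ell^{-1/2}$, the right side is bounded above. Lemma 5 shows that $\mathbb E\langle r^{5/2}\rangle<\infty$ and that the right side has nonnegative mean.

Next take $F=\frac12\langle\log(x^2+t^2)\rangle$ with $t\ge t_0$. It is smooth and integrable, and both $\nabla F$ and $\mathcal LF$ are bounded, so $\mathbb E\,\mathcal LF=0$. With $M_t=\int\frac t{x^2+t^2}\,d\hat\mu$, formula (4) reads

$$2\mathcal LF=M_t^2+\frac qtM_t-\frac1m\Big\langle\frac{w^2x^2}{(x^2+t^2)^2}\Big\rangle-\Big\langle\frac{w^2x^2}{x^2+t^2}\Big\rangle.$$

Now $wx^2/(x^2+t^2)\le\max(x,t)^{-1/2}$, and $mt^{3/2}\ge1$. Therefore

$$\mathbb EM_t^2\le\mathbb EM_t+1+\mathbb E\int_{[0,1]}\max(x,t_0)^{-1/2}\,d\hat\mu.$$

Let $K=\sup_{t\ge t_0}\|M_t\|_2$, which is finite because $w$ is bounded. Since $\hat\mu([0,t])\le2tM_t$, the layer-cake formula and Minkowski's inequality give (11) with $2K$ in place of $12$. The last expectation above is then at most $4K$. Hence $K^2\le5K+1$, so $K\le6$, and (11) follows.

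The two special cases follow from $\langle w\rangle\le\hat\mu([0,1])+1$ and $w_1/m\le\hat\mu([0,t_0])+t_0$. Finally, (13) and Cauchy–Schwarz give (12). ∎

**Proof of Theorem 4.** For $y>0$ we have $y^{-1/2}(y^{3/2}-1)^2\ge(y-1)^2$. Apply this with $y=r_i/q^{2/3}$, and put $N^2=\mathbb E\langle(r-q^{2/3})^2\rangle$. For $\ell\le1$, (12) gives

$$q^{1/3}N^2\le1+53(q^{2/3}+N).$$

For $q\ge1$ this implies $N^2\le Cq^{1/3}$. Since $0\le r_i-x_i\le1$, the same bound holds for $\mathbb E\langle(x-q^{2/3})^2\rangle$ with a larger $C$. Divide by $q^{4/3}$ and note that $\sqrt m\,q^{2/3}=\bar\sigma$. ∎

### A.5 Derivation of the Two-Point Inequality

Let $A>B>0$, $X>Y>0$ and $0\le\gamma\le1/20$. Put

$$h=(A/X)^{3/2},\qquad k=(B/Y)^{3/2},\qquad d=\log(A/B),\qquad\eta=e^{\gamma d}-1,$$

and define $\Delta$ by

$$\sqrt{\frac{AB}{XY}}\;\frac{A^\gamma(h^{-1}-1)-B^\gamma(k^{-1}-1)}{X^2-Y^2}=\frac{A^\gamma(1-h)-B^\gamma(1-k)+B^\gamma\Delta}{A^2-B^2}.\tag{14}$$

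**Lemma 7.**

*(i) If $\gamma d\le1/8$, then $\Delta\le-\frac\eta2(\sqrt k-1)^2$.*

*(ii) If $d\ge2$, then $\Delta\le32e^{3\gamma d}(\sqrt k-1)^2$.*

Part (i) with $\gamma=0$ is inequality (8).

*Proof.* Write $X/Y=e^{d+v}$ with $v>-d$, and set

$$\theta=\frac hk=e^{-3v/2},\qquad\kappa=\frac{\sinh d}{\sinh(d+v)}=\exp\Big(-\int_d^{d+v}\coth s\,ds\Big).$$

Substituting $A^2-B^2=2AB\sinh d$ and $X^2-Y^2=2XY\sinh(d+v)$ in (14) gives

$$\Delta=-D+\eta T,\qquad D=k(1-\theta)(1-\kappa),\qquad T=(1-\theta k)(\kappa k-1).$$

The numbers $\theta$ and $\kappa$ lie on the same side of $1$, so $D\ge0$.

*(i)* We first show that

$$k\max\{(\sqrt\theta-1)^2,(\sqrt\kappa-1)^2\}\le\tfrac32D\coth d.\tag{15}$$

If $v\ge0$, then $\theta\ge\kappa^{3/2}$ and $\kappa\ge\theta^{\coth d}$. Bernoulli's inequality gives $1-\theta\le\frac32(1-\kappa)$ and $1-\kappa\le(1-\theta)\coth d$. Together with $(1-\sqrt z)^2\le(1-z)^2$, this proves (15).

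If $v<0$, then $\kappa\ge e^{|v|}$. Using also the convexity of $\sinh$, we have

$$1-\theta^{-1}\le\tfrac32|v|\le\tfrac32(\kappa-1),\qquad1-\kappa^{-1}\le|v|\coth d\le(\theta-1)\coth d.$$

Now (15) follows from $(\sqrt z-1)^2\le(z-1)(1-z^{-1})$.

Let $\zeta=(\theta\kappa)^{1/4}$, which lies between $\sqrt\theta$ and $\sqrt\kappa$. Then

$$T=k(\sqrt\theta-\sqrt\kappa)^2-(k\zeta^2-1)^2,\qquad|\sqrt k-1|\le|k\zeta^2-1|+\sqrt k\,|\zeta-1|.$$

By (15), it follows that $T\le3D\coth d-\frac12(\sqrt k-1)^2$. If $\gamma d\le1/8$, then $3\eta\coth d\le3e^{1/8}\gamma(1+d)<1$. This proves (i).

*(ii)* We may assume $\Delta>0$. Then $T>0$, so $1$ lies strictly between $\theta k$ and $\kappa k$. Note that $\kappa$ lies between $\theta$ and $\theta^{2/3}$ whenever $d+v\ge1$, because $\coth1<3/2$.

If $v>0$, then $\theta k<1<\kappa k\le\theta^{2/3}k$. Hence $k>1$ and $\theta k>k^{-1/2}$. So

$$\Delta\le\eta(1-k^{-1/2})(k-1)\le2\eta(\sqrt k-1)^2.$$

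If $v<0$, then $k<1$. Put $P=\theta-1$, $Q=\kappa-1$ and $\tau=\eta(1-k)$. Expanding $T$ gives

$$0<\Delta\le k\big(\tau(P+Q)-PQ\big),$$

so $\min(P,Q)<2\tau$. Both $\theta$ and $\kappa$ are at least $e^{|v|}$, and thus $e^{|v|}\le1+2\eta\le2e^{\gamma d}$. Since $d\ge2$, this implies $d+v\ge1$, and hence $\kappa\le\theta\le\kappa^2$. Therefore $Q<2\tau$ and $Q\le P\le Q(2+Q)\le4\tau(1+\eta)$. We conclude that

$$\Delta\le2\tau P\le8\eta^2(1+\eta)(1-k)^2\le32(1+\eta)^3(1-\sqrt k)^2.\qquad∎$$

### A.6 Derivation of the Limiting Law

We now prove Theorem 2. Fix $\delta>\ell_*$ close to $\ell_*$, and take $m$ large enough that $\ell\le\delta$. We first let $m\to\infty$ and then let $\delta\downarrow\ell_*$. Constants $c,C>0$ are independent of both, while $C_\delta$ may depend on $\delta$.

Capital letters denote regularized values:

$$A=\sqrt{a^2+\delta^2},\quad B=\sqrt{b^2+\delta^2},\quad X=\sqrt{x^2+\delta^2},\quad Y=\sqrt{y^2+\delta^2}.$$

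Let $\mu=\mu^\delta$, and let $\rho=A^{1/2}\mu$, which is a probability measure. Since $\mu\le\mu^{\ell_*}$, the support and density of $\mu$ are bounded uniformly in $\delta$.

Take $\gamma=0$ unless $\ell_*=q_*=0$. In that case, $\gamma\in(0,1/20]$ is an absolute constant chosen in Step 3.

**Step 1: the Lyapunov function.** Split a fixed interval containing the supports into consecutive intervals $I_1,\dots,I_m$ of $\rho$-mass $1/m$, with $I_1$ starting at zero. Put $x(a)=x_i$ for $a\in I_i$. This map sends $\rho$ to $\hat\rho$. In integrals over $a$ and $b$, we write $x=x(a)$, $y=x(b)$ and $w=(x^2+\ell^2)^{-1/4}$.

Define

$$\phi(x,a)=A^\gamma\big((X/A)^{3/2}-1\big),\qquad\phi_1(x)=\phi(x,0),\qquad\phi_i(x)=m\int_{I_i}\phi(x,a)\,\rho(da)\quad(i\ge2).$$

Let $\Psi_i$ be a primitive of $\phi_i(x)/x$, and let $F=\frac1m\sum_i\Psi_i(x_i)$. Each $\Psi_i$ is $\phi_i(0)\log x$ plus a smooth function of $x^2$, and grows like $x^{3/2}$ at infinity. We have $\phi_1(0)=0$ and $\phi_i(0)\le0$, and $x_2>0$ outside $\Sigma$. Thus $F$ is smooth and bounded below outside $\Sigma$.

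The function $\phi(x,a)$ decreases in $a$. For $x>y\ge0$ and $a\ge b\ge0$, it follows that

$$\frac{\phi(x,a)-\phi(y,b)}{x^2-y^2}\le A^{\gamma-3/2}\frac{X^{3/2}-Y^{3/2}}{X^2-Y^2}\le J:=A^{\gamma-3/2}X^{-1/2}\le C_\delta.\tag{16}$$

Taking $y=b=0$ gives $\phi(x,a)/x^2\le J$.

**Step 2: regularizing the charges.** Put $\tilde w=X^{-1/2}\le w$ and $\beta=\delta^2-\ell^2$. Since $(\tilde w/w)^4=1-\beta/X^2$, both $1-\tilde w/w$ and $1-\tilde w^2/w^2$ are at most $\beta/X^2$. Distinguishing the cases $x\le m^{-1/2}$ and $x>m^{-1/2}$ gives

$$w^2-\tilde w^2\le\frac{w^2}{mx^2}+\beta w\,g(x),\qquad g(x)=X^{-2}\max(x,m^{-1/2})^{-1/2}.$$

In (4), we combine this with

$$-\phi_iw_i^2\le-\phi_i\tilde w_i^2+\phi_i^-(w_i^2-\tilde w_i^2),\qquad\Psi_i''\le C_\delta+\frac{\phi_i^-}{x_i^2},\qquad\phi_i^-\le C.$$

The two resulting singular terms add up to $\phi_i^-w_i^2/(m^2x_i^2)$. This vanishes for $i=1$, because $\phi_1\ge0$. For $i\ge2$ it is absorbed by the repulsion from the smallest singular value:

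$$w_iw_1\frac{\phi_i-\phi_1}{x_i^2-x_1^2}+\frac{\phi_i^-w_i^2}{x_i^2}\le C_\delta w_iw_1.$$

Indeed, if $\phi_i<0$, the left side is nonpositive because $w_1\ge w_i$ and $\phi_1\ge0$. Otherwise (16) applies.

The term with $i=1$ in the second sum of (4) is at most $C_\delta w_1/m$. For the other terms involving $q$, set $\hat q=\min(q,q_*)$ and use

$$\frac{\phi\,qw}{x^2}\le\frac{\phi\,\hat q\tilde w}{x^2}+Jw\Big(q-\hat q+\frac{q_*\beta}{X^2}\Big).$$

For pairs with $i>j\ge2$, use (16) together with $0\le w_iw_j-\tilde w_i\tilde w_j\le2\beta w_iw_j/X_j^2$.

With $\Omega=\bigcup_{i>j\ge2}I_i\times I_j$, these bounds give

$$\mathcal LF\le\mathcal P+\mathcal O+\mathcal E_0+\mathcal E_1,\tag{17}$$

where

$$
\begin{aligned}
\mathcal P&=\iint_\Omega\frac{\phi(x,a)-\phi(y,b)}{\sqrt{XY}\,(x^2-y^2)}\,\rho(da)\rho(db),\\
\mathcal O&=\frac12\int_{I_1^c}\phi(x,a)\Big(\frac{\hat q}{x^2\sqrt X}-\frac1X\Big)\rho(da),\\
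\mathcal E_0&=C_\delta\Big(\frac{w_1}m\big(1+\langle w\rangle\big)+(q-\hat q)\langle w\rangle\Big),\\
\mathcal E_1&=2\beta\int\frac{d\hat\mu}{X^2}\int Jw\,d\rho+q_*\beta\int\frac{Jw}{X^2}\,d\rho+C\beta\int g\,d\hat\mu.
\end{aligned}
$$

By Lemma 6, $\mathbb E\,\mathcal E_0\to0$ as $m\to\infty$. For large $m$, (11) gives

$$\Big\|\int X^{-2}d\hat\mu\Big\|_2\le C\delta^{-1},\qquad\Big\|\int g\,d\hat\mu\Big\|_2\le C\delta^{-3/2}.$$

If $(\ell_*,q_*)\ne(0,0)$, then $A\ge c$ on the support of $\mu$. So $J\le C\delta^{-1/2}$ there, and

$$\limsup_m\mathbb E\,\mathcal E_1\le C(\delta^2-\ell_*^2)\,\delta^{-3/2}.$$

If $\ell_*=q_*=0$, distinguishing $x\le a$ from $x>a$ gives $Jw\le X^{\gamma-2}w+A^{\gamma-2}a^{-1/2}$. By (11) and the bounded density of $\mu$, we get $\|\int Jw\,d\rho\|_2\le C\delta^{\gamma-1}$ for large $m$. Cauchy–Schwarz then yields

$$\limsup_m\mathbb E\,\mathcal E_1\le C\delta^\gamma.$$

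In both cases the bound tends to zero as $\delta\downarrow\ell_*$.

**Step 3: the pair term.** Put $\psi(a)=A^\gamma(1-(A/X)^{3/2})$ outside $I_1$, and $\psi=0$ on $I_1$. Since $X^2-Y^2=x^2-y^2$ and $A^2-B^2=a^2-b^2$, identity (14) gives

$$\mathcal P=\iint_\Omega\frac{\psi(a)-\psi(b)+B^\gamma\Delta}{a^2-b^2}\,\mu(da)\mu(db).$$

We claim that, for large $m$ and each $b\notin I_1$,

$$\int_{\{a:(a,b)\in\Omega\}}\frac{\Delta}{a^2-b^2}\,\mu(da)\le0.\tag{18}$$

For $\gamma=0$ this is Lemma 7(i).

Suppose that $\ell_*=q_*=0$. For small $\delta$, formula (9) shows that $A\le3$ on the support of $\mu$. It also shows that the density is at most $C$ everywhere and at least $c$ on $[0,1]$, with absolute constants. Note that $k=(B/Y)^{3/2}$ depends only on $b$.

Call $a$ *far* if $A>e^{1/(8\gamma)}B$. Points that are not far contribute a nonpositive amount to (18), by Lemma 7(i). So we may assume that the support contains a far point, which forces $B\le1/3$.

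Every $a\in[2B,3B]$ then lies in $[0,1]$ and satisfies $2\le A/B\le\sqrt{10}$, so it is not far. It also satisfies $(a,b)\in\Omega$ once $m$ is large, because $b\le B$ and $\rho([B,2B])\ge c\delta^{3/2}>1/m$. By Lemma 7(i), these points contribute at most

$$-c\gamma\,(\sqrt k-1)^2/B.$$

For far points we have $a\le A\le2a$ and $a^2-b^2\ge a^2/2$. By Lemma 7(ii) and $3\gamma\le1/2$, they contribute at most

$$C(\sqrt k-1)^2\int_{e^{1/(8\gamma)}B/2}^\infty\Big(\frac aB\Big)^{1/2}\frac{da}{a^2}\le C'e^{-1/(16\gamma)}(\sqrt k-1)^2/B.$$

The constants $c$ and $C'$ do not depend on $\gamma$. Fixing $\gamma$ so small that $C'e^{-1/(16\gamma)}\le c\gamma$ proves (18).

To apply (10), we must add back two parts of $\{a>b\}$.

- On each diagonal block $I_i\times I_i$, the function $\psi$ is $C_\delta$-Lipschitz in $a^2$. Since $\mu(I_i)\le C_\delta/m$, these blocks contribute at most $C_\delta/m$ in absolute value.
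- On $I_1^c\times I_1$, the bound $X\ge\delta$ gives $\psi(a)\ge-C_\delta a^2$, so the integrand is at least $-C_\delta/(a-b)$. The function $b\mapsto\int_{I_1^c}(a-b)^{-1}\mu(da)$ has at most a logarithmic singularity at the right end of $I_1$, so its $L^2(\mu|_{I_1})$ norm is bounded. By Cauchy–Schwarz, this part contributes at least $-C_\delta m^{-1/2}$.

Consequently,

$$\mathcal P\le\frac12\int\psi V\,d\mu+C_\delta m^{-1/2}.\tag{19}$$

**Step 4: dissipation.** Let $f(x)=X^{1/2}-\hat qX/x^2$. Outside $I_1$ we have $\phi=\psi\,(X/A)^{3/2}$, so

$$\mathcal O=-\frac12\int\frac\psi A\,f(x)\,d\mu.$$

On the other hand,

$$V(a)=\frac{f(a)}A+\Big[(a^2+\ell_*^2)^{-1/4}-A^{-1/2}\Big]-\frac{q_*-\hat q}{a^2}.$$

The bracket is nonnegative, and its $\mu$-integral tends to zero as $\delta\downarrow\ell_*$ by dominated convergence. The last term is zero if $q_*=0$. Otherwise it tends to zero uniformly on the support of $\mu$ as $m\to\infty$. Since $-C_\delta\le\psi\le C$, (19) yields

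$$\mathcal P+\mathcal O\le-\frac12\int\frac\psi A\big(f(x)-f(a)\big)\,d\mu+e_{m,\delta},\tag{20}$$

where $e_{m,\delta}\ge0$ is deterministic and $\lim_{\delta\downarrow\ell_*}\limsup_me_{m,\delta}=0$.

Outside $I_1$, the function $\psi$ has the sign of $x-a$. Both summands of $f$ are nondecreasing. With respect to $\rho$, the integrand in (20) is therefore at least

$$A^{\gamma-3/2}\,\big|1-(A/X)^{3/2}\big|\,\big|X^{1/2}-A^{1/2}\big|\ge\frac{c\,(X-A)^2}{\max(X,A)^{3/2}}\ge c'\min(1,|x-a|)^4$$

outside $I_1$. Here we used that $A$ and $\delta$ are bounded, and that $|X-A|\ge|x-a|^2/(|x-a|+2\delta)$.

For fixed $m$, the errors $\mathcal E_0$ and $\mathcal E_1$ are bounded, because $w\le\ell^{-1/2}$. By (17) and (20), $\mathcal LF$ is bounded above, and Lemma 5 gives $\mathbb E\,\mathcal LF\ge0$. Since $\rho(I_1)=1/m$, we obtain

$$\lim_{\delta\downarrow\ell_*}\ \limsup_{m\to\infty}\ \mathbb E\int\min(1,|x(a)-a|)^4\,\rho(da)=0.$$

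As $\delta\downarrow\ell_*$, the measure $\rho$ tends to $\rho_{\ell_*,q_*}$ in total variation. Hence $\hat\rho\to\rho_{\ell_*,q_*}$ weakly in probability.

Finally, $w(r^{3/2}-q)^2\ge r^{5/2}-2qr$, so (12) bounds $\mathbb E\langle x^{5/2}\rangle$ uniformly in $m$. The quantile functions of $\hat\rho$ thus converge in measure and are bounded in $L^{5/2}$, jointly in the quantile and the randomness. They therefore converge in $L^2$, which is the statement of Theorem 2. ∎
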